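# Polynomial-Size Relative Completeness for a Temporal Dynamic Logic of Synchronous Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Synchronous dynamic logic (SDL) is a program logic for reactive systems whose components run in lockstep and communicate by signals. Its original calculus has one temporal operator and removes parallel composition by rewriting it into a sequential program.

We give a sound and relatively complete calculus for an extension of SDL, with signal data passed by value. The extension has open programs, nested first-order temporal formulas on finite runs, and recurrence properties on infinite runs of closed programs. Completeness holds in a strong form: with the valid formulas of first-order arithmetic as axioms, every valid formula has a derivation of polynomial size, computable in polynomial time.

Our rules for parallel programs are compositional. Sequentialization cannot give this bound, since a parallel program with $O(n^2)$ events can require a sequential equivalent of size $2^{\Omega(2^n/n^2)}$. Finally, an $\omega$-regular property of infinite runs can be added to the logic without losing relative completeness if and only if a deterministic Büchi automaton recognizes it.

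## 1 Introduction

In a synchronous model, a reactive system evolves by a sequence of reactions. All components take part in each reaction, and a signal emitted by one component is seen by the others in that same reaction. Languages such as Esterel [2] are built on this principle.

Dynamic logic [4] verifies a program by decomposing it along its syntax. Zhang [1] adapted it to synchronous models. The resulting logic SDL has formulas $[p]\phi$ and $[p]\Box\phi$ for closed synchronous programs $p$. The main theorem of [1] states that its calculus is sound and complete relative to arithmetic, in the sense of Cook [3].

That theorem leaves three problems. First, the only temporal property is invariance along terminating runs. Second, the completeness proof replaces each parallel program by a sequential one, which destroys the component structure and can cost two exponentials. Third, the calculus as printed is unsound (Sect. 5.1).

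Later work addresses parts of these problems in other settings. Labelled process logic [5] is relatively complete for all temporal operators on finite traces of sequential programs. The calculus of [6] is compositional and relatively complete for assumption-commitment properties of communicating hybrid programs. We know of no polynomial bound on proof size for either.

In this paper we extend SDL to *SDL with observers* (OSDL) and prove the following results.

1. OSDL has a sound calculus in which every valid formula has a polynomial-size derivation from valid arithmetic formulas (Theorems 5.1 and 5.2). The derivation is computable in polynomial time. Apart from a fixed clock, it mentions only subprograms of the given programs.
2. On infinite runs, the $\omega$-regular properties that admit a sound and relatively complete calculus are exactly the deterministic Büchi ones (Theorem 5.3). OSDL expresses all of them for closed programs.
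3. Sequentialization has doubly exponential cost in the worst case (Theorem 6.1).

The size bound counts the arithmetic axioms used, but it does not say that they are easy to establish. Our semantics agrees with that of [1] on well-defined closed programs with pure signals. For valued signals we pass the emitted value, whereas the formal definition in [1] substitutes the emitted term.

Sect. 2 fixes the arithmetic. Sects. 3 and 4 present the logic and its rules, and Sect. 5 states the main theorems. Sect. 6 studies frequency dividers, Sect. 7 discusses related work, and Sect. 8 concludes. The proofs are in the appendices.

## 2 First-order Dynamic Logic and Arithmetic

First-order dynamic logic adds to arithmetic the formulas $\langle p\rangle\phi$, which say that some run of $p$ ends in a state satisfying $\phi$. We take $\langle\cdot\rangle$ and $\exists$ as primitive and their duals as abbreviations.

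An *AFOL formula* is a first-order formula over $\mathbb Z$ with $+,-,\cdot$, a total integer division, and comparisons. A *state* maps variables to integers, and $\mathbf S$ is the set of states. The *size* $|\cdot|$ of a formula, program or derivation is its number of symbols, with numerals written in binary.

We fix a computable injection $\ulcorner a_1,\dots,a_k\urcorner$ from finite integer sequences to positive integers. We choose it with decidable range and with value greater than every $|a_i|$. Fixed arithmetical relations may be used in AFOL formulas as abbreviations. In particular, $z=\ulcorner x_1,\dots,x_k\urcorner$ has size polynomial in $k$, because it can be written with the fixed relations for length and entries.

## 3 Synchronous Dynamic Logic with Observers

### 3.1 Syntax of OSDL

**Definition 3.1 (Synchronous Programs [1]).** Synchronous programs (SPs) $p$ and macro events $\alpha$ are given by

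$$p::=\mathbf 1\mid\mathbf 0\mid\alpha\mid p;p\mid p\cup p\mid p^*\mid\cap(p,\dots,p),\qquad \alpha::=\epsilon\mid \mathit{evt}.\alpha,$$

$$\mathit{evt}::=\psi?\mid x:=e\mid\varsigma!e\mid\hat\varsigma(x)?\mid\bar\varsigma?,$$

where $\psi$ is an AFOL formula and $e$ is a term.

The last three events emit a signal, receive a signal, and test that a signal is absent. A *pure* signal carries no value. Let $W(p)$ be the set of variables that $p$ assigns or receives into. In $\cap(p_1,\dots,p_n)$, no variable of $W(p_i)$ may occur in $p_j$ for $j\ne i$.

An SP is *closed* if all its signal events lie under some $\cap$, and *sequential* if it has no $\cap$. The letter $P$ ranges over the expressions $p$ and $p^\downarrow$. These will denote the terminated and the partial runs of $p$.

To describe reactions we use *auxiliary* variables: a primed copy $x'$ of each ordinary variable $x$, and a variable $w$ for the signal activity. They do not occur in programs.

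**Definition 3.2 (Observers).** An observer is a pair $O=(\vec z,T)$ of a list of ordinary variables and an AFOL formula, which may contain auxiliary variables. It *fits* $P$ if no variable of $\vec z$ occurs in $P$. We put $X(P,O)=W(p)\cup\vec z$, and
$$(\vec z_1,T_1)\otimes(\vec z_2,T_2)=(\vec z_1\vec z_2,\ T_1\wedge T_2).$$
An observer is *deterministic* if $\vec z$ is empty or $T$ has the form $T_0\wedge\forall\vec y\,(T_0[\vec y/\vec z\,']\to\vec y=\vec z\,')$ with $\vec y$ fresh.

**Definition 3.3 (OSDL Formulas).** State formulas $\phi$ and trace formulas $\Phi$ are given by

$$\phi::=\psi\mid\neg\phi\mid\phi\wedge\phi\mid\exists x.\phi\mid\langle P\rangle_O(\Phi,\phi)\mid\langle q\rangle^\omega_D\Diamond\Box\phi,$$

$$\Phi::=\phi\mid\neg\Phi\mid\Phi\wedge\Phi\mid\exists u.\Phi\mid\bigcirc\Phi\mid\Phi\,\mathsf U\,\Phi .$$

Here $\psi$ is an AFOL formula, $O$ fits $P$, $q$ is closed, and $D$ is a deterministic observer that fits $q$. There are two further conditions.

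- A quantifier of $\Phi$ whose scope is not a state formula must bind an ordinary variable outside $X(P,O)$.
- The arguments of a modality have no free auxiliary variables. Their occurrences inside observers count as bound.

We write $\langle P\rangle_O\phi$ for $\langle P\rangle_O(\mathit{tt},\phi)$, and $\Box\Phi$ for $\neg(\mathit{tt}\,\mathsf U\,\neg\Phi)$. The observer $(\emptyset,\mathit{tt})$ is omitted. SDL is the fragment given by
$$[p]\phi=\neg\langle p\rangle\neg\phi,\qquad [p]\Box\phi=\neg\langle p\rangle(\neg\Box\phi,\mathit{tt}).$$
The formula $\neg\langle q\rangle^\omega\Diamond\Box\neg\phi$ is the *recurrence* property that $\phi$ holds infinitely often on every infinite run.

### 3.2 Semantics of OSDL

A *signal word* is a finite sequence of letters $\varsigma!c$, $\hat\varsigma(c)$ and $\bar\varsigma$, where $c\in\mathbb Z$ is omitted for pure signals. We identify words with integers by a computable bijection that sends the empty word to $0$.

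**Definition 3.4 (Steps and Runs).** A run of length $m\ge0$ is a sequence $s_0w_1s_1\dots w_ms_m$ of states and words. A step is a run of length one. The operation $\circ$ joins two runs at a common end state and start state.

The steps of a macro event are obtained by executing its events from left to right, starting with the empty word:

- A test must hold, and an assignment updates the state.
- $\varsigma!e$ appends $\varsigma!c$, where $c$ is the current value of $e$.
- $\hat\varsigma(x)?$ chooses any $c$, stores it in $x$, and appends $\hat\varsigma(c)$.
- $\bar\varsigma?$ appends $\bar\varsigma$.

A component thus guesses what it receives. The parallel operator checks the guesses.

**Definition 3.5 (Reaction Rules).** A reaction rule is an arithmetical set $\mathcal M$ of tuples of words with the following property.

(F) For all macro events $\alpha_1,\dots,\alpha_n$ and every state $s$, only finitely many tuples of steps $s\,w_i\,s_i$ of the $\alpha_i$ have $(w_1,\dots,w_n)\in\mathcal M$.

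The *standard rule* runs the merge procedure $\mathit{Mer}$ of [1, Def. 3.18] on the words, resolving its free choices leftmost first. It accepts if the procedure returns $\mathit{tt}$ with a result other than $\mathbf 0$, and each received value is the one the procedure computes. The function that combines emitted values is assumed computable, so this rule is decidable.

The standard rule satisfies (F). The procedure executes the signal events in one of finitely many orders, and computes each received value from earlier emissions. The order and the state $s$ therefore determine all values.

We fix an arbitrary reaction rule $\mathcal M$. Only Proposition 3.1 and Theorem 6.1 require the standard one.

**Definition 3.6 (Valuation of SPs).** The sets of runs are defined as follows, with $\mathbf S$ read as the set of runs of length zero.

| $p$ | $\mathit{val}(p)$ | $\mathit{val}(p^\downarrow)$ |
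|---|---|---|
| $\mathbf 1$ | $\mathbf S$ | $\mathbf S$ |
| $\mathbf 0$ | $\emptyset$ | $\mathbf S$ |
| $\alpha$ | the steps of $\alpha$ | $\mathbf S\cup\mathit{val}(\alpha)$ |
| $p_1;p_2$ | $\mathit{val}(p_1)\circ\mathit{val}(p_2)$ | $\mathit{val}(p_1^\downarrow)\cup(\mathit{val}(p_1)\circ\mathit{val}(p_2^\downarrow))$ |
| $p_1\cup p_2$ | $\mathit{val}(p_1)\cup\mathit{val}(p_2)$ | $\mathit{val}(p_1^\downarrow)\cup\mathit{val}(p_2^\downarrow)$ |
| $p_1^*$ | $\bigcup_{k\ge0}\mathit{val}(p_1)^k$ | $\mathit{val}(p_1^*)\circ\mathit{val}(p_1^\downarrow)$ |

For $p=\cap(p_1,\dots,p_n)$, take runs $r_i\in\mathit{val}(p_i^\downarrow)$ of lengths $m_i$ from a common state $s$. Pad them to length $m=\max_i m_i$ by *idle* steps, which have the empty word and keep the state. Suppose that at each of the $m$ instants the tuple of words lies in $\mathcal M$. The *merge* of the $r_i$ is then the run of length $m$ with empty words whose $j$th state agrees with the $j$th state of $r_i$ on $W(p_i)$, and with $s$ elsewhere.

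The set $\mathit{val}(p)$ consists of the merges with $r_i\in\mathit{val}(p_i)$ for all $i$. The set $\mathit{val}(p^\downarrow)$ consists of the merges with $r_i\in\mathit{val}(p_i)$ whenever $m_i<m$.

**Lemma 3.1.**

(a) The set $\mathit{val}(p^\downarrow)$ is prefix closed and contains $\mathbf S\cup\mathit{val}(p)$.

(b) Runs of $P$ change only variables of $W(p)$. Overwriting a variable that does not occur in $P$ by a constant, in all states, maps runs of $P$ to runs of $P$.

(c) If $q$ is closed, only finitely many steps from a given state occur in runs of $q^\downarrow$.

**Proposition 3.1.** Let $\mathcal M$ be standard, and let $p$ be a closed SP with pure signals that is well defined in the sense of [1]. Erasing the words from $\mathit{val}(p)$ gives the trace set of [1].

For valued signals we follow the informal explanation in [1], according to which $x$ stores the signal's value. Substituting the emitted term instead can evaluate it after the sender has changed its variables.

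A step $s\,w_1\,s_1$ *satisfies* $T$ if $T$ is true when each ordinary $x$ has value $s(x)$, each $x'$ has value $s_1(x)$, and $w$ has value $w_1$. For $O=(\vec z,T)$, an *$O$-run of $P$* is a run whose steps satisfy $T$ and which lies in $\mathit{val}(P)$ once $\vec z$ is reset to its initial values in every state. An *infinite $O$-run of $q$* is an infinite sequence whose finite prefixes are $O$-runs of $q^\downarrow$.

**Definition 3.7 (Valuation of Formulas).** The first-order clauses are the usual ones.

- $s\models\langle P\rangle_O(\Phi,\phi)$ if some $O$-run of $P$ from $s$ satisfies $\Phi$ at position $0$ and ends in a state satisfying $\phi$.
- $s\models\langle q\rangle^\omega_D\Diamond\Box\phi$ if on some infinite $D$-run of $q$ from $s$, all but finitely many states satisfy $\phi$.

At position $j$ of a run of length $m$, trace formulas are read as follows.

- A state formula is evaluated in $s_j$.
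- $\bigcirc\Phi$ holds if $j<m$ and $\Phi$ holds at $j+1$.
- $\Phi_1\mathsf U\Phi_2$ holds if $\Phi_2$ holds at some $k\in[j,m]$ and $\Phi_1$ holds throughout $[j,k)$.
- $\exists u.\Phi$ holds if $\Phi$ holds at $j$ after $u$ is overwritten by some constant in all states.

We write $\models\phi$ if every state satisfies $\phi$.

## 4 Proof System of OSDL

A rule asserts that its conclusion is valid if its premises are valid. Only well-formed instances are allowed. A variable is *fresh* for an expression if neither it nor its primed copy occurs there. Relative to a list $\vec v$ of variables, we write $\phi'$ for $\exists\vec v\,(\vec v=\vec v\,'\wedge\phi)$.

### 4.1 Compositional Rules for Sequential SPs

For a list $\vec x\supseteq W(\alpha)$, the following AFOL formula $T_\alpha$ describes the steps of $\alpha$. Here $y$ is fresh. For a signal letter $a$, the notation $a\triangleright\chi$ abbreviates $\exists y\,(w=a{\cdot}y\wedge\exists w\,(w=y\wedge\chi))$, where $a{\cdot}y$ is the word $y$ prefixed by $a$.

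$$\begin{aligned}
T_\epsilon&=(w=0\wedge\vec x\,'=\vec x), & T_{\varsigma!e.\alpha}&=\varsigma!e\triangleright T_\alpha,\\
T_{\psi?.\alpha}&=\psi\wedge T_\alpha, & T_{\hat\varsigma(x)?.\alpha}&=\exists x\,(\hat\varsigma(x)\triangleright T_\alpha),\\
T_{x:=e.\alpha}&=\exists y\,(y=e\wedge\exists x\,(x=y\wedge T_\alpha)), & T_{\bar\varsigma?.\alpha}&=\bar\varsigma\triangleright T_\alpha .
\end{aligned}$$

Let $O=(\vec z,T)$. Let $\vec x$ list $W(\alpha)$ and the variables outside $\vec z$ whose primed copies are free in $T$. With $\phi'$ taken relative to $\vec x\vec z$, the axiom for macro events is

$$\langle\alpha\rangle_O\phi\leftrightarrow\exists w\,\exists\vec x\,'\,\exists\vec z\,'\,(T_\alpha\wedge T\wedge\phi').\tag{$\alpha$}$$

The remaining axioms are in Table 1, where every modality carries the same observer $O$.

| Terminated runs | Partial runs |
|---|---|
| $\langle\mathbf 1\rangle\phi\leftrightarrow\phi$ | $\langle\mathbf 1^\downarrow\rangle\phi\leftrightarrow\phi$ |
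| $\langle\mathbf 0\rangle\phi\leftrightarrow\mathit{ff}$ | $\langle\mathbf 0^\downarrow\rangle\phi\leftrightarrow\phi$ |
| axiom $(\alpha)$ | $\langle\alpha^\downarrow\rangle\phi\leftrightarrow\phi\vee\langle\alpha\rangle\phi$ |
| $\langle p;q\rangle\phi\leftrightarrow\langle p\rangle\langle q\rangle\phi$ | $\langle(p;q)^\downarrow\rangle\phi\leftrightarrow\langle p^\downarrow\rangle\phi\vee\langle p\rangle\langle q^\downarrow\rangle\phi$ |
| $\langle p\cup q\rangle\phi\leftrightarrow\langle p\rangle\phi\vee\langle q\rangle\phi$ | $\langle(p\cup q)^\downarrow\rangle\phi\leftrightarrow\langle p^\downarrow\rangle\phi\vee\langle q^\downarrow\rangle\phi$ |
| rules (ind) and (con) | $\langle(p^*)^\downarrow\rangle\phi\leftrightarrow\langle p^*\rangle\langle p^\downarrow\rangle\phi$ |

*Table 1: Rules for Sequential SPs*

The loop rules are those of [4]. In (con), $\psi$ is an AFOL formula and $k$ is fresh for $p$, $O$ and $\phi$.

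$$\frac{(\phi\vee\langle p\rangle_O\psi)\to\psi}{\langle p^*\rangle_O\phi\to\psi}\ (\mathrm{ind})\qquad
\frac{(k\ge0\wedge\psi[k+1/k])\to\langle p\rangle_O\psi\qquad\psi[0/k]\to\phi}{\exists k\,(k\ge0\wedge\psi)\to\langle p^*\rangle_O\phi}\ (\mathrm{con})$$

### 4.2 Compositional Rules for Parallel SPs

We summarize each component by a monitor, and then run the monitors together along the clock $\epsilon^*$.

Let $p=\cap(p_1,\dots,p_n)$, let $P$ be $p$ or $p^\downarrow$, and let $O=(\vec z,T)$. Let $\vec x_i$ list $W(p_i)$. Choose distinct variables $h_i,y_i,d_i,b_i$ that are fresh for $\langle P\rangle_O\phi$.

**Definition 4.1 (Monitors).** A monitor for $p_i$ is an observer $N_i=(h_i,M_i)$ such that the free variables of $M_i$ are among $\vec x_i,h_i,w,\vec x_i',h_i'$. We put

$$\mathit{Tot}_i=\exists h_i'.M_i,$$

$$\mathit{Rec}_i=(M_i\to h_i'>h_i)\wedge\big(M_i\wedge\widetilde M_i\to h_i=\tilde h_i\wedge w=\tilde w\wedge\vec x_i'=\tilde{\vec x}_i'\big),$$

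where the tilde renames $\vec x_i,h_i,w,\vec x_i'$ to fresh variables and keeps $h_i'$.

Thus $\mathit{Tot}_i$ says that the monitor never blocks, and $\mathit{Rec}_i$ says that it forgets nothing. The *recorder* $h_i'=\ulcorner h_i,w,\vec x_i'\urcorner$ makes both formulas valid.

The *joint observer* $J$ has the variables $\vec z,\vec x_1,\dots,\vec x_n,\vec h,\vec d$ and the formula

$$T\wedge\Big(\bigvee_i d_i'=0\Big)\wedge\exists v_1\dots v_n\Big((v_1,\dots,v_n)\in\mathcal M\wedge\bigwedge_i(A_i\vee I_i)\Big).$$

Here the $v_i$ are fresh, and $A_i$ and $I_i$ describe an active and an idle component:

$$A_i=(d_i=0\wedge d_i'=0\wedge M_i[v_i/w]),\qquad I_i=(d_i'=1\wedge v_i=0\wedge\vec x_i'=\vec x_i\wedge h_i'=h_i).$$

The components enter only through the formulas

$$B_i=\begin{cases}\langle p_i\rangle_{N_i}h_i=y_i&\text{if }P=p,\\ \langle p_i\rangle_{N_i}h_i=y_i\ \vee\ (b_i=0\wedge\langle p_i^\downarrow\rangle_{N_i}h_i=y_i)&\text{if }P=p^\downarrow.\end{cases}$$

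Put

$$\mathit{Dec}=\exists\vec h\,\vec d\,\vec y\,\vec b\,\Big(\vec h=\vec 0\wedge\vec d=\vec 0\wedge\bigwedge_iB_i\wedge\langle\epsilon^*\rangle_J(\phi\wedge\vec h=\vec y\wedge\vec d=\vec b)\Big).$$

The two rules are

$$\frac{\bigwedge_i\mathit{Tot}_i}{\langle P\rangle_O\phi\to\mathit{Dec}}\ (\cap1)\qquad\qquad\frac{\bigwedge_i\mathit{Rec}_i}{\mathit{Dec}\to\langle P\rangle_O\phi}\ (\cap2).$$

Rule $(\cap1)$ proves box formulas, and it permits monitors that retain only a coarse summary of a component.

### 4.3 Rules for Temporal Formulas

The next rule replaces an innermost temporal subformula $\Theta$ by an AFOL formula $\psi$. Let $\phi_1,\phi_2$ be AFOL formulas, and take primes relative to $X(P,O)\cup\{z\}$.

| $\Theta$ | $\Theta^{\rm step}$ | $\Theta^{\rm end}$ |
|---|---|---|
| $\bigcirc\phi_1$ | $\phi_1'$ | $\mathit{ff}$ |
| $\phi_1\mathsf U\phi_2$ | $\phi_2\vee(\phi_1\wedge\psi')$ | $\phi_2$ |

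$$\frac{\exists z.M\qquad M\to(\psi\leftrightarrow\Theta^{\rm step})\qquad z=0\to(\psi\leftrightarrow\Theta^{\rm end})}
{\langle P\rangle_O(C\{\Theta\},\phi)\leftrightarrow\exists z.\langle P\rangle_{O\otimes(z,M)}(C\{\psi\},\ \phi\wedge z=0)}\ (\mathrm{tmp})$$

Here $M$ is an AFOL formula, $z$ is fresh for the left side, and $C$ is a trace formula with one hole outside all modalities. The variables that $C$ binds above the hole must be fresh for $M$.

There are two further axioms. In the first, $\psi$ is a state formula. In the second, $t$ and $n$ are distinct and fresh for the left side.

$$\langle P\rangle_O(\psi,\phi)\leftrightarrow\psi\wedge\langle P\rangle_O\phi\tag{st}$$

$$\langle q\rangle^\omega_D\Diamond\Box\phi\leftrightarrow\exists t\,\forall n.\ \langle q^\downarrow\rangle_{D\otimes(t,\ t'=t+1)}\big(\Box(t\ge0\to\phi),\ t\ge n\big)\tag{$\omega$}$$

### 4.4 Rules for FOL Formulas

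We use a standard Hilbert system for propositional logic and two more rules.

- (gen) From $\phi\to\psi$, infer $\exists x.\phi\to\exists x.\psi$ and $\langle P\rangle_O\phi\to\langle P\rangle_O\psi$.
- (rep) From $\phi\leftrightarrow\psi$, infer $\chi\{\phi\}\leftrightarrow\chi\{\psi\}$, where the hole of $\chi$ is outside programs and observers.

**Definition 4.2 (Derivability).** We write $\vdash^+\phi$ if $\phi$ has a finite derivation by the rules of this section, with all valid AFOL formulas as additional axioms.

## 5 Soundness and Relative Completeness of the OSDL Calculus

### 5.1 Soundness

**Theorem 5.1 (Soundness).** If $\vdash^+\phi$, then $\models\phi$.

The proof is in Appendix A. Soundness cannot be inherited from [1], whose calculus contains the two-way rule
$$[p;q]\Box\phi\leftrightarrow[p]\Box\phi\wedge[p][q]\Box\phi.$$
Its forward direction fails when $q$ blocks, as is also noted in [5, Sect. 3.1.2]. In fact that calculus derives $\mathit{ff}$. It proves $[\mathbf 0]\Box\mathit{ff}$, hence $[\mathbf 1;\mathbf 0]\Box\mathit{ff}$ by rewriting, hence $[\mathbf 1]\Box\mathit{ff}$ by this rule, and hence $\mathit{ff}$.

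### 5.2 Relative Completeness

**Theorem 5.2 (Main Theorem).** Fix a reaction rule. There is a polynomial-time algorithm that, given an OSDL state formula $\phi$, outputs an AFOL formula $\phi^\flat$ and a derivation of $\phi\leftrightarrow\phi^\flat$. Every program in the derivation is $\epsilon$, $\epsilon^*$, or a subprogram of a program in $\phi$.

Consequently, if $\models\phi$, then $\vdash^+\phi$ by a derivation of size $|\phi|^{O(1)}$ that is computable in polynomial time.

The algorithm does not query arithmetic truth, since the AFOL axioms in the derivation of $\phi\leftrightarrow\phi^\flat$ are valid by construction. The polynomial does not depend on the number of components or on any nesting depth.

The proof refines Harel's scheme [4] and rests on three lemmas, proved in Appendix B.

**Lemma 5.1 (Short Arithmetic Equivalents).**

(a) From $P$ and $O$ one can compute in polynomial time an AFOL context $E_{P,O}$ with one hole such that $\models\langle P\rangle_O\phi\leftrightarrow E_{P,O}\{\phi\}$ for AFOL formulas $\phi$. Likewise one can compute a context $E^k_{p,O}$, with $k$ a free variable, which says that $\phi$ is reached by $k$ consecutive $O$-runs of $p$. The coding variables of these contexts are chosen fresh for $\phi$.

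(b) From any state formula $\phi$ one can compute in polynomial time an equivalent AFOL formula $\phi^\flat$.

**Lemma 5.2 (Elimination of Programs).** For an AFOL formula $\phi$, a derivation of $\langle P\rangle_O\phi\leftrightarrow E_{P,O}\{\phi\}$ is computable in polynomial time.

**Lemma 5.3 (Elimination of Temporal Operators).** Suppose $\Phi$ and $\phi$ contain no modalities. Then one can compute in polynomial time an AFOL formula $\chi$ and a derivation of $\langle P\rangle_O(\Phi,\phi)\leftrightarrow\chi$.

### 5.3 The Limit of Relative Completeness

Let $L\subseteq(\{0,1\}^k)^\omega$. The logic $\mathrm{OSDL}(L)$ has the additional state formulas $[q]^\omega L(\phi_1,\dots,\phi_k)$ for closed $q$. Such a formula says that along every infinite run of $q$ from the current state, the truth values of the $\phi_i$ form a word of $L$.

Call a calculus *effective* if it consists of the valid AFOL formulas and a decidable set of rule instances, each with finitely many premises.

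**Theorem 5.3 (Exact Limit).** Let $L$ be $\omega$-regular. Then $\mathrm{OSDL}(L)$ has a sound and complete effective calculus if and only if a deterministic Büchi automaton recognizes $L$. If no such automaton exists, validity is $\Pi^1_1$-hard, already for sequential programs.

In particular, the property "on every infinite run, eventually always $\phi$" cannot be added, and so neither can full LTL on infinite runs. The proof is in Appendix C.

## 6 The Cost of Sequentializing Frequency Dividers

The frequency divider is the first example of [1]. We run $n\ge2$ simplified dividers in parallel, each tracking the parity of its own pure signal. An environment emits one signal per reaction and finally emits $\varsigma_0$. Put $H_i=\hat\varsigma_i?.\epsilon$ and $G_i=\bigcup_{1\le j\le n,\,j\ne i}H_j$, and define

$$\mathit{Env}=\Big(\bigcup_{i=1}^n\varsigma_i.\,x:=i.\,\epsilon\Big)^*;\ \varsigma_0.\,x:=0.\,\epsilon,\qquad
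\mathit{Div}_i=(G_i\cup H_i;G_i^*;H_i)^*;H_0,$$

$$P_n=\cap(\mathit{Env},\mathit{Div}_1,\dots,\mathit{Div}_n).$$

This program has $O(n^2)$ events.

**Theorem 6.1 (Cost of Sequentialization).** Under the standard reaction rule, every closed sequential SP $q$ with $\mathit{val}(q)=\mathit{val}(P_n)$ has size $2^{\Omega(2^n/n^2)}$.

The proof is in Appendix C. Every derivation that replaces $P_n$ by an equivalent sequential program is therefore doubly exponential in $n$. The completeness proof of [1] makes this replacement, and repairing its temporal rules does not remove the cost. We claim no lower bound for derivations that avoid the replacement.

By Theorem 5.2, every valid formula $[P_n]\phi$ or $[P_n]\Box\phi$ has an OSDL derivation of size polynomial in $n+|\phi|$.

## 7 Related Work

### 7.1 Verification Techniques for Synchronous Models

Synchronous observers are due to Halbwachs, Lagnier and Raymond [7]. Song and Chin [17] verify temporal properties of pure Esterel by forward reasoning and rewriting. Dabrowski [18] generates sufficient first-order obligations for synchronous temporal contracts. Zhang's parameterized dynamic logic [19] gives cyclic proofs for Esterel programs without prior transformation, and is complete under a condition on loops.

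### 7.2 Dynamic and Temporal Logics

Beckert and Bruns [20] prove relative completeness for temporal formulas over deterministic programs. Labelled process logic [5] covers nondeterministic regular programs on finite traces. Its modality prolongs the current trace, which is not a primitive of OSDL. Theorem 5.2 goes beyond [5] in treating parallel composition, treating recurrence on infinite runs, and bounding proof size.

Recording a component's history is a classical route to compositional completeness [8], and is also used in [6]. Our parallel rules adapt it to lockstep reactions and early termination. Rule (tmp) combines the temporal testers of Kesten and Pnueli [9] with the prophecy variables of Abadi and Lamport [10].

Arithmetical completeness for liveness properties of while programs was studied in [21]. Theorem 5.3 combines our calculus with Landweber's characterization [11] and the tree encoding familiar from fair termination [12]. A topological analogue, for compact subsets of a set that is not $G_\delta$, appears in [22].

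Gelade and Neven [13] proved that removing intersection from regular expressions costs two exponentials. Theorem 6.1 uses the method of Gruber and Holzer [14]. It needs one extra step, because a sequential SP can test data.

## 8 Conclusion and Future Work

Synchronous programs admit a sound, compositional calculus with polynomial-size proofs relative to arithmetic. It covers first-order temporal properties of finite runs. On infinite runs of closed programs, it covers every $\omega$-regular property for which relative completeness is possible. The assertions in our completeness proof encode entire runs. It remains to identify classes of programs for which small monitors in a decidable theory suffice.

## Appendix A. Proofs for the Semantics and the Soundness of OSDL

**Proof of Lemma 3.1.** Parts (a) and (b) follow by induction on $p$. For prefix closure at $\cap$, the prefix of length $k$ of a merge is the merge of the prefixes of lengths $\min(k,m_i)$. If such a prefix is shorter than $k$, then $m_i<k\le m$, so it is the whole run $r_i$ and is terminated.

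For (c), use induction on the nesting depth of $\cap$. A step in a partial run of any SP comes either from a macro event outside every $\cap$, or from an outermost parallel subprogram. A macro event without signal events has at most one step from $s$. So it suffices to consider $\cap(p_1,\dots,p_n)$.

A step of this program from $s$ is determined by the $n$ component steps. The $i$th component starts its step in a state that agrees with $s$ on the variables of $p_i$. By (b) we may take that state to be $s$. The component step is then of one of three kinds:

- an idle step;
- one of finitely many steps of an inner parallel program, by induction;
- a step of one of finitely many macro events.

Steps of the first two kinds have the empty word, so replacing them by the step of $\epsilon$ preserves membership in $\mathcal M$. By (F), only finitely many choices remain for the steps of the third kind. ∎

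**Proof of Proposition 3.1.** In [1], the trace set of a program is the union of the trace sets of its unfoldings without choice and star. The same holds for our valuation, because each clause distributes over unions. The sequential clauses agree. It remains to check that the four recursive clauses of [1, Def. 3.22] are identities for our valuation.

1. A component $\mathbf 0$ leaves no terminated run.
2. A component $\mathbf 1$ can be dropped, since it contributes only empty words, which $\mathit{Mer}$ ignores.
3. An inner parallel program can be replaced by a closed program with the same traces, since both have only empty words.
4. On leading macro events, the outcome of $\mathit{Mer}$ depends only on their signal words. If it returns $\mathbf 0$, the words are rejected. Otherwise it returns an interleaving of the components' tests and assignments. No component writes a variable of another, so this interleaving has exactly the effect of the merged first step. With pure signals the continuations are unchanged. ∎

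**Proof of Theorem 5.1.** We check each rule. The rules of Sect. 4.4 and axiom (st) are immediate.

*Sequential rules.* By Lemma 3.1(b), the equations in the table of Definition 3.6 also hold for $O$-runs. This gives Table 1. By induction on $\alpha$, the formula $T_\alpha$ holds exactly when $\alpha$ has a step from the current state with word $w$ and final values $\vec x\,'$. This gives $(\alpha)$.

Rule (ind) follows by induction on the number of iterations. For (con), induction on $c\ge0$ shows that $\psi[c/k]\to\langle p^*\rangle_O\phi$ is valid, since $k$ is constant along runs and does not affect them.

*Rule $(\cap1)$.* Take an $O$-run of $P$ from $s$ that ends in $\phi$. Apart from $\vec z$, it is the merge of runs $r_i$ of lengths $m_i$. Let $m=\max_i m_i$.

By $\mathit{Tot}_i$, we can label $r_i$ with values of $h_i$, starting from $0$, so that it becomes an $N_i$-run. Let $y_i$ be the last value. Let $b_i=0$ if $m_i=m$, and $b_i=1$ otherwise. Then $B_i$ holds.

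Now add these values of $h_i$ to the given run, keeping $h_i$ constant after position $m_i$. Set $d_i=0$ up to position $m_i$ and $d_i=1$ afterwards. With the component words as the $v_i$, the first $m_i$ steps satisfy $A_i$ and the others satisfy $I_i$. Some component is active in every step. We obtain a $J$-run of $\epsilon^*$ that witnesses $\mathit{Dec}$.

*Rule $(\cap2)$.* Call a finite sequence of values of $(\vec x_i,h_i)$, linked by words, an *$M_i$-path* if its steps satisfy $M_i$.

We claim that two $M_i$-paths with the same start and the same final value of $h_i$ are equal. If one has length zero, so has the other, because $h_i$ strictly increases. Otherwise, by $\mathit{Rec}_i$, their last steps have the same word, the same final $\vec x_i$ and the same initial $h_i$. Remove those steps and use induction.

Now take witnesses for $\mathit{Dec}$ at $s$, including a $J$-run of length $m$. After a step satisfying $I_i$ we have $d_i=1$, which excludes $A_i$. Hence, for some $m_i$, exactly the first $m_i$ steps satisfy $A_i$ and the others satisfy $I_i$. The conjunct $\bigvee_i d_i'=0$ gives $\max_i m_i=m$. Moreover, $b_i=0$ holds only if $m_i=m$.

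The first $m_i$ steps, with the witnesses for $v_i$ as words, form an $M_i$-path from $(s(\vec x_i),0)$ that ends with $h_i=y_i$. The formula $B_i$ supplies a run $r_i$ of the component that induces another such path. By the claim, the two paths coincide.

So $r_i$ has length $m_i$, and has the words and the values of $\vec x_i$ found in the $J$-run. It is terminated unless $P=p^\downarrow$ and $m_i=m$. The tuples of words lie in $\mathcal M$, and the steps of the $J$-run satisfy $T$. Resetting the fresh variables therefore turns the $J$-run into an $O$-run of $P$ from $s$ that ends in $\phi$.

*Rule* (tmp). Every $O$-run extends to an $O\otimes(z,M)$-run that ends with $z=0$: choose the values of $z$ backwards, using the first premise. Conversely, resetting $z$ in such an extension gives an $O$-run. Neither operation affects $C\{\Theta\}$ or $\phi$.

Fix an extension and overwrite the variables bound above the hole by arbitrary constants. The steps still satisfy $M$, and only the variables of $X(P,O)\cup\{z\}$ change along the run. By the third premise, $\psi$ and $\Theta$ agree at the last position. By the second premise and backward induction, they agree at every position. Thus $C\{\psi\}$ and $C\{\Theta\}$ agree on the extension.

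*Axiom $(\omega)$.* If $\phi$ holds from position $k$ onwards on an infinite $D$-run, start with $t=-k$. The prefixes of that run then witness the right side.

Conversely, fix a witness for $t$. Consider the runs of $q^\downarrow$ under the observer of the right side that start in the resulting state and satisfy $\Box(t\ge0\to\phi)$. They form a tree by Lemma 3.1(a). The tree is finitely branching by Lemma 3.1(c) and the determinism of $D$. It has unbounded depth because $n$ is arbitrary.

By König's lemma the tree has an infinite branch. On this branch $t$ is eventually nonnegative, so $\phi$ eventually always holds. Resetting $t$ gives the required infinite $D$-run. ∎

## Appendix B. Proofs for the Relative Completeness of OSDL

**Proof of Lemma 5.1.** (a) Let $V$ list the ordinary variables that occur, primed or not, in $P$ or $O$. Code a run by its words and the values of $V$. By Lemma 3.1(b), the other variables are constant and irrelevant.

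The following are fixed arithmetical relations on codes: length, access to an entry, composition of two runs or of a list of runs, resetting specified coordinates, and merging a list of runs. The merge relation takes as a parameter a list that says which component writes each coordinate.

We define formulas $\mathit{Run}_P(r)$ by transcribing Definition 3.6, with fresh coding variables at each node.

- For $\mathbf 1$ and $\mathbf 0$, use "$r$ has length zero" and $\mathit{ff}$.
- For $\alpha$, say that $r$ is a step satisfying $T_\alpha$, with $\vec x=V$.
- For a choice, take a disjunction.
- For $p_1;p_2$, use $\exists r_1r_2\,(r=r_1\circ r_2\wedge\mathit{Run}_{p_1}(r_1)\wedge\mathit{Run}_{p_2}(r_2))$.
- For $p_1^*$, say that $r$ has length zero or is the composition of a list all of whose entries satisfy $\mathit{Run}_{p_1}$.
- For $\cap$, say that $r$ is the merge of some $r_1,\dots,r_n$ with $\bigwedge_i\mathit{Run}_{p_i}(r_i)$.

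Each clause uses the formula of each immediate subprogram once. So $\mathit{Run}_p$ consists of $O(|p|)$ pieces, each of size polynomial in $|P|+|O|$.

The clause for $p^\downarrow$ uses each $\mathit{Run}_{p_i^\downarrow}$ once. In addition it uses either $\mathit{Run}_p$ once or each $\mathit{Run}_{p_i}$ at most once. So $\mathit{Run}_{p^\downarrow}$ consists of $O(|p|^2)$ such pieces.

Let $\mathit{Run}_{P,O}(r)$ say that every step of $r$ satisfies $T$, and that $r$ with $\vec z$ reset satisfies $\mathit{Run}_P$. Let $\mathit{Start}(r)$ say that $r$ begins with the current values of $V$. For $\vec x=X(P,O)$, put

$$\mathit{At}(r,j,\chi)=\exists\vec x\,(\vec x\text{ has its values at position }j\text{ of }r\ \wedge\ \chi).$$

Then we can take

$$E_{P,O}\{\phi\}=\exists r\,\big(\mathit{Run}_{P,O}(r)\wedge\mathit{Start}(r)\wedge\mathit{At}(r,\mathit{length}(r),\phi)\big).$$

For $E^k_{p,O}$, replace the first conjunct by the statement that $r$ is a composition of exactly $k$ codes satisfying $\mathit{Run}_{p,O}$. For $k=0$ this means that $r$ has length zero.

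(b) First replace each infinite-run modality by the right side of $(\omega)$. This duplicates no subformula, program or observer.

Let $\flat$ fix AFOL formulas and commute with $\neg,\wedge,\exists$. Translate a trace formula to $\Phi^\flat(r,j)$ as follows. A maximal state subformula $\chi$ becomes $\mathit{At}(r,j,\chi^\flat)$. The operators $\bigcirc$ and $\mathsf U$ become the quantifications over positions in Definition 3.7. The connectives and the quantifiers $\exists u$ are kept, which is correct because $u\notin X(P,O)$. Finally, translate $\langle P\rangle_O(\Phi,\phi)$ as

$$\exists r\,\big(\mathit{Run}_{P,O}(r)\wedge\mathit{Start}(r)\wedge\Phi^\flat(r,0)\wedge\mathit{At}(r,\mathit{length}(r),\phi^\flat)\big).$$

Every node of the input contributes polynomially many symbols and uses the translation of each child once. The total size and the running time are therefore polynomial. ∎

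**Proof of Lemma 5.2.** We derive the two implications in separate recursions, so that a loop causes only one recursive call. A *call* on $(P,O,\phi)$ derives the chosen implication between $\langle P\rangle_O\phi$ and $E_{P,O}\{\phi\}$.

*Case 1: $P$ is not of the form $p^*$.* An axiom of Sect. 4.1, or the rules $(\cap1)$ and $(\cap2)$, give $\langle P\rangle_O\phi\leftrightarrow F$. In the parallel case we use recorders, so the premises are valid AFOL formulas.

The formula $F$ is built from AFOL formulas by $\wedge$, $\vee$, $\exists$ and modalities $\langle Q\rangle_N$, all of which are monotone. Replace its modalities from the inside out by the contexts $E_{Q,N}$, and call the result $F^\circ$. One call per modality, together with (gen) and propositional steps, derives the chosen implication between $F$ and $F^\circ$.

By soundness and Lemma 5.1, the AFOL formula $F^\circ\leftrightarrow E_{P,O}\{\phi\}$ is valid. It is therefore an axiom, and the case follows.

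*Case 2: $P=p^*$, left to right.* Put $\psi=E_{p^*,O}\{\phi\}$. One call gives $\langle p\rangle_O\psi\to E_{p,O}\{\psi\}$. The AFOL formula $(\phi\vee E_{p,O}\{\psi\})\to\psi$ is valid. Apply (ind).

*Case 3: $P=p^*$, right to left.* Put $\psi=E^k_{p,O}\{\phi\}$ with $k$ fresh. One call gives $E_{p,O}\{\psi\}\to\langle p\rangle_O\psi$. The AFOL formulas

$$(k\ge0\wedge\psi[k+1/k])\to E_{p,O}\{\psi\},\qquad\psi[0/k]\to\phi,\qquad E_{p^*,O}\{\phi\}\to\exists k\,(k\ge0\wedge\psi)$$

are valid. Apply (con).

*Number of calls.* Let $t(p)$ and $u(p)$ be the total numbers of calls for $p$ and $p^\downarrow$. In the terminated case, each program node gets one call, and each $\cap$ adds calls for $\epsilon^*$ and $\epsilon$. Hence $t(p)\le3|p|$. Inspection of Table 1 and of $\mathit{Dec}$ gives
$$u(p)\le1+t(p)+\sum_iu(p_i),$$
where the $p_i$ are the immediate subprograms of $p$. Hence $u(p)\le4|p|^2$.

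*Size of a call.* Let $\ell=|P|+|O|$ for the initial call. A call on a subprogram of $p$ has as its observer either $O$ or a recorder. A joint observer is built from one of these and from recorders. It is passed only to the clock $\epsilon^*$ and its body, so joint observers are never nested.

All observers thus have size polynomial in $\ell$, and so do all the contexts $E$ and $E^k$ that are used. The postcondition of a call is either an equation $h_i=y_i$, or a single copy of its caller's postcondition inside a context of size polynomial in $\ell$. Since there are at most $4\ell^2$ calls, all postconditions have size at most $|\phi|+\ell^{O(1)}$.

Each call writes polynomially many lines of polynomial size, and all of them are constructed syntactically. This proves the time bound. ∎

**Proof of Lemma 5.3.** If $\Phi$ has a temporal operator, write $\Phi=C\{\Theta\}$ with $\Theta$ innermost. The arguments of $\Theta$ are AFOL formulas. Let $\vec x=X(P,O)$, let $z$ be fresh, and take
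$$M=(z=\ulcorner z',\vec x\,'\urcorner).$$

Define a finite list of tuples $\mathit{list}(c)$ for each integer $c$. If $c=\ulcorner c_1,\vec a\urcorner$ with $\vec a$ of the same length as $\vec x$, it is $\vec a$ followed by $\mathit{list}(c_1)$. Otherwise it is empty. The recursion ends because $|c_1|<c$, and $\mathit{list}(0)$ is empty. The function is computable uniformly in the length of $\vec x$.

Let $\psi$ say that $\Theta$ holds at the first position of the sequence consisting of the current $\vec x$ followed by $\mathit{list}(z)$. All other variables keep their current values. As in Lemma 5.1(b), $\psi$ uses each argument of $\Theta$ once, plus a number of symbols polynomial in the length of $\vec x$.

The first premise of (tmp) is valid because coding is total. The second is valid because, under $M$, the sequence described by $\psi'$ is the tail of the sequence described by $\psi$. The third is valid because for $z=0$ the sequence has one position. So (tmp) removes one temporal operator.

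Repeat this under the new quantifier, using (rep). There are at most $|\Phi|$ rounds. Each adds one variable to $X(P,O)$, and increases the size of the formula by an additive term polynomial in the number of these variables. All formulas therefore stay polynomial in size.

At the end we have $\exists z_1\dots z_j.\langle P\rangle_{O_1}(\psi_1,\phi_1)$ with AFOL formulas $\psi_1$ and $\phi_1$. Apply (st), Lemma 5.2 and (rep). ∎

**Proof of Theorem 5.2.** Remove the infinite-run modalities by $(\omega)$ and (rep). Then derive $\chi\leftrightarrow\chi^\flat$ for each state subformula $\chi$, from the inside out.

For $\neg$, $\wedge$ and $\exists$, use (rep). For $\chi=\langle P\rangle_O(\Phi,\phi_0)$, use (rep) to replace $\phi_0$ and the maximal state subformulas of $\Phi$ by their translations. Lemma 5.3 derives the equivalence of the result with an AFOL formula $\chi_1$. By soundness, $\chi_1\leftrightarrow\chi^\flat$ is valid, so it is an axiom.

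Only $\chi^\flat$, and not $\chi_1$, is passed to the enclosing formula. By Lemma 5.1(b), every input to Lemma 5.3 therefore has size bounded by one fixed polynomial in $|\phi|$, whatever the nesting depth. There are $O(|\phi|)$ subformulas, so the construction takes polynomial time. It introduces no programs other than subprograms, $\epsilon^*$ and $\epsilon$.

If $\phi$ is valid, then so is $\phi^\flat$. Add it as an axiom and conclude $\phi$. ∎

## Appendix C. Proofs for the Two Limits

**Proof of Theorem 5.3.** Suppose a complete deterministic Büchi automaton recognizes $L$. Let it have integer states, initial state $g_0$, transition function $\delta$ and accepting set $F$. For AFOL formulas $\vec\phi$ and a fresh $z$, let $D$ be the deterministic observer whose formula $T_0$ says that $z'$ is the $\delta$-successor of $z$ under the truth values of $\vec\phi$. Add the axioms

$$[q]^\omega L(\vec\phi)\leftrightarrow\forall z\,\big(z=g_0\to\neg\langle q\rangle^\omega_D\Diamond\Box\,(z\notin F)\big).$$

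They are valid because each infinite run has exactly one labelling by $D$ that starts at $g_0$. The proof of Theorem 5.1 applies unchanged to the extended language. With these axioms, (rep) and Theorem 5.2, we reduce every formula to AFOL from the inside out. This gives a sound and complete effective calculus.

Now suppose that no such automaton exists, and take a deterministic Muller automaton for $L$. A *loop* is the set of states of a nonempty closed walk that is reachable from the initial state. Landweber's theorem [11] states that $L$ is recognized by a deterministic Büchi automaton if and only if every loop containing an accepting loop is accepting. So there are an accepting loop $F_1$ and a rejecting loop $F_2\supseteq F_1$.

Choose a state $g\in F_1$ and nonempty words $u,a,b$ with the following properties: $u$ leads from the initial state to $g$, and $a$ and $b$ lead from $g$ to $g$, visiting exactly $F_1$ and $F_2$ respectively. Then a word $uc_1c_2\dots$ with $c_i\in\{a,b\}$ is in $L$ if and only if only finitely many $c_i$ are $b$.

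Code finite sequences of naturals as follows. The empty sequence has code $0$, and appending $n$ to a sequence with code $y$ gives $(y+n)^2+y+1$. This coding is injective. Given a computable tree $\mathcal T\subseteq\mathbb N^{<\omega}$, compute an AFOL formula $\theta(y)$ that defines the codes of its nodes.

For a word $c$ over $\{0,1\}^k$, let $\pi(c)$ be the sequence of macro events that write its successive letters into $x_1,\dots,x_k$. For the empty word it is $\mathbf 1$. Define two blocks:

- $A$ is $\pi(a)$ with $n:=n+1$ prefixed to its first macro event.
- $B$ is $\pi(b)$ with $y:=(y+n)^2+y+1\,.\,n:=0\,.\,\theta(y)?$ prefixed to its first macro event.

Write $u=u_0u_1$, where $u_0$ is a letter, and consider

$$(\vec x=u_0\wedge y=0\wedge n=0)\to[\pi(u_1);(A\cup B)^*]^\omega L(x_1=1,\dots,x_k=1).$$

The first step of a block identifies it, since $B$ increases $y$ and $A$ does not. So after $\pi(u_1)$, every infinite run decomposes uniquely into infinitely many blocks.

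If infinitely many blocks are $B$, the numbers of $A$-blocks directly preceding the successive $B$-blocks form an infinite branch of $\mathcal T$. Conversely, every infinite branch yields such a run. The formula is therefore valid if and only if $\mathcal T$ is well founded, which is a $\Pi^1_1$-hard property.

The theorems of an effective calculus are computably enumerable relative to arithmetic truth, so they form a $\Delta^1_1$ set. A $\Delta^1_1$ set is not $\Pi^1_1$-hard. Hence no effective calculus is both sound and complete. ∎

**Proof of Theorem 6.1.** The *cycle rank* $\mathit{cr}$ of a digraph is $0$ if the digraph is acyclic. If it is strongly connected and has an edge, its cycle rank is one plus the least cycle rank obtained by deleting a vertex. Otherwise it is the maximum over the strongly connected components. Cycle rank is monotone under subgraphs, and deleting a vertex lowers it by at most one.

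Let $\mathit{sh}(K)$ be the star height of a regular language $K$. We use three published results.

1. $\mathit{sh}(K)$ is the least cycle rank of a nondeterministic automaton with empty transitions that accepts $K$ [15].
2. If the minimal trim deterministic automaton of $K$ is also deterministic when reversed, its cycle rank equals $\mathit{sh}(K)$ [16]; see also [14].
3. If $K$ has a regular expression with $m$ occurrences of letters, then $\mathit{sh}(K)\le3\log_2(m+1)+1$ [14].

Let $K_n$ be the set of words over $\{1,\dots,n\}$ in which every letter occurs an even number of times. Let $s_i$ be the state in which $x=i$ and all other variables are $0$.

Under the standard rule, a reaction of $P_n$ is accepted exactly when every active divider tests the signal that $\mathit{Env}$ emits. In a terminated run, all components therefore end at the reaction that emits $\varsigma_0$. So the state sequences of the runs in $\mathit{val}(P_n)$ from $s_0$ are exactly
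$$s_0\,s_{i_1}\dots s_{i_m}\,s_0\qquad\text{with } i_1\dots i_m\in K_n.$$

*Upper bound on $\mathit{sh}(K_n)$.* Read $q$ as a regular expression over its macro events. By results 1 and 3, its language has an automaton $\mathcal A$ with $\mathit{cr}(\mathcal A)\le3\log_2(|q|+1)+1$.

Build an automaton $\mathcal B$ on the pairs $(g,i)$, where $g$ is a state of $\mathcal A$ and $0\le i\le n$. Empty transitions of $\mathcal A$ keep $i$. A transition $g\xrightarrow{\alpha}g_1$ gives a transition $(g,i)\to(g_1,j)$ whenever $\alpha$ takes $s_i$ to $s_j$. It is labelled $j$ if $j>0$ and is empty otherwise. The initial pairs have $g$ initial and $i=0$, and the final pairs have $g$ final. Since $\mathit{val}(q)=\mathit{val}(P_n)$, the automaton $\mathcal B$ accepts $K_n$.

The projection from $\mathcal B$ to $\mathcal A$ preserves edges. So the preimage of an acyclic subgraph is acyclic, and each strongly connected component projects into a strongly connected component. Deleting one vertex of $\mathcal A$ corresponds to deleting $n+1$ vertices of $\mathcal B$. Induction on the definition of cycle rank gives $\mathit{cr}(\mathcal B)\le(n+1)\,\mathit{cr}(\mathcal A)$. Hence
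$$\mathit{sh}(K_n)\le(n+1)\big(3\log_2(|q|+1)+1\big).$$

*Lower bound on $\mathit{sh}(K_n)$.* The minimal automaton of $K_n$ is the hypercube $Q_n$, in which letter $i$ flips coordinate $i$. It has one final state and its letters act as permutations, so $\mathit{sh}(K_n)=\mathit{cr}(Q_n)$ by result 2.

While some component has more than $2^{n-1}$ vertices, delete from it a vertex that attains the minimum in the definition of cycle rank. This produces a set $Z$ with $|Z|\le\mathit{cr}(Q_n)$ such that every component of $Q_n-Z$ has at most $2^{n-1}$ vertices. For at least $2^{2n-1}$ ordered pairs of vertices, every path joining them therefore meets $Z$.

Join each ordered pair by the path that corrects the coordinates from left to right. For each stage $j\in\{0,\dots,n\}$, a given vertex is the position after stage $j$ for exactly $2^n$ pairs. Thus $|Z|\,(n+1)2^n\ge2^{2n-1}$, and so $\mathit{sh}(K_n)\ge2^{n-1}/(n+1)$.

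Combining the two bounds gives
$$3\log_2(|q|+1)+1\ \ge\ \frac{2^{n-1}}{(n+1)^2},$$
which proves the theorem. ∎
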